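# EXPOSING CONSTRAINTS OF CONVEX AND SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identification results confine the local analysis of an optimization algorithm to a subset of the feasible set. For polyhedral constraints, Burke and Moré proved that the projected gradient tends to zero along a feasible sequence converging to a stationary point, degenerate or not, exactly when the sequence eventually lies in the face exposed by the negative gradient. This paper determines how far their theorem extends among closed sets that are convex or semialgebraic. At a given point it holds for all smooth objectives, with a suitable set in place of the exposed face, if and only if the tangent cones at nearby points have finitely many limits. An equivalent condition is that the feasible set be described locally by finitely many disjunctive constraints that are strictly differentiable at the point and satisfy an error bound. The identified set is given explicitly. For a closed semialgebraic set in $\mathbb R^n$, the points where these conditions fail form a set of dimension at most $n-3$.

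## 1 Introduction

Many algorithms for the problem

$$\min\{f(x):x\in\Omega\}\tag{1.1}$$

generate feasible iterates $x_k$ that converge to a point $x^*$ and satisfy

$$\lim_{k\to\infty}P_{T(x_k)}[-\nabla f(x_k)]=0,\tag{1.2}$$

where $T(x)$ is the tangent cone to $\Omega$ at $x$. The gradient projection method is an example (Calamai and Moré [5]). Throughout the paper $\Omega\subset\mathbb R^n$ is closed, $x^*\in\Omega$, and $f$ is continuously differentiable.

Burke and Moré [4] showed that if $\Omega$ is polyhedral and $x^*$ is stationary, then (1.2) is equivalent to

$$x_k\in M\quad\text{for all sufficiently large }k,\tag{1.3}$$

where $M$ is the face exposed by $-\nabla f(x^*)$. Their theorem needs no nondegeneracy assumption, so it is a statement about the feasible set alone. We say that $\Omega$ has the *identification property* at $x^*$ if for every $f$ there is a set $M$ that makes (1.2) and (1.3) equivalent for all feasible sequences converging to $x^*$. Our purpose is to find the sets with this property.

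For nondegenerate stationary points, identification on nonpolyhedral sets was established by Burke and Moré [3], Wright [24], and Hare and Lewis [11]. For nonlinear constraints and degenerate problems see Burke [2], Lewis and Wright [17], Fadili, Malick, and Peyré [9], and Díaz, Izquierdo Lehmann, Lu, and Yang [6].

The closest earlier work is that of Drusvyatskiy and Lewis [8], in which the role of $M$ is played by a *locally minimal identifiable set*. They proved that such sets exist, without nondegeneracy, for piecewise polyhedral mappings and for compositions covered by their chain rule. The latter include smooth inequalities under the Mangasarian–Fromovitz condition. They also gave convex examples where no such set exists. Lewis and Tian [16] and Wang, Ma, and Fattahi [23] continue this line of work. These papers supply sufficient conditions and counterexamples, but to our knowledge the sets with the identification property have not been classified.

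We work with the family $\mathcal T(x^*)$ of limits of the cones $T(x)$ as $x$ tends to $x^*$. For a polyhedron this family corresponds to the faces that contain $x^*$. Section 2 introduces $\mathcal T(x^*)$, and Section 3 shows that, for semismooth sets, identification forces all its members to be built from one finite set of hyperplanes.

The main theorem is proved in Section 4 and completed in Sections 5 and 6. Together these sections show that if $\Omega$ is convex or semialgebraic, then the following statements are equivalent.

1. $\Omega$ has the identification property at $x^*$.
2. The family $\mathcal T(x^*)$ is finite.
3. Near $x^*$ we have $\Omega=\{x:G(x)\in Q\}$ and $\operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(G(x),Q)$, where $Q$ is a finite union of polyhedra, $G$ is strictly differentiable at $x^*$, and $\kappa>0$.

When they hold, we can take

$$M=\{x\in\Omega:-\nabla f(x^*)\in K(x)^\circ\},$$

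where $K(x)$ is the member of $\mathcal T(x^*)$ nearest to $T(x)$. For a polyhedron this set agrees near $x^*$ with the exposed face.

The implications $3\Rightarrow2\Rightarrow1$ are elementary and hold for all closed sets. They extend the theorem of Burke and Moré to nonlinear and disjunctive constraints under an error bound. Most of the work goes into the reverse implications, which show that no further extension to all objectives is possible among convex or semialgebraic sets. In the semialgebraic case we do not assume Clarke regularity.

Section 7 contains two applications. We prove that a finite convex function has a locally minimal identifiable set at a point for every subgradient if and only if its gradients have finitely many limits there. We also prove that every closed semialgebraic set has the identification property outside a set of dimension at most $n-3$.

## 2 Limiting Tangent Cones

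This section collects the facts on tangent cones that we need, and restates the identification property in terms of their limits. General references are Rockafellar and Wets [21] and, for semialgebraic sets, Bochnak, Coste, and Roy [1] and van den Dries [22].

The tangent cone $T(x)$ at $x\in\Omega$ consists of the limits of $(y_k-x)/t_k$ with $y_k\in\Omega$ and $t_k\downarrow0$. It is a closed cone, but need not be convex. For a closed cone $K$, let $P_K(d)$ be the set of points of $K$ nearest to $d$, and define

$$\nu(K,d)=\max\{\langle d,w\rangle:w\in K,\ \|w\|\le1\}.$$

The polar cone $K^\circ$ is the set of $d$ with $\nu(K,d)=0$. Minimization along the rays of $K$ shows that

$$\|u\|=\nu(K,d),\qquad\langle d,u\rangle=\|u\|^2,\qquad u\in P_K(d).\tag{2.1}$$

In particular, (1.2) does not depend on the choice of projection.

Let $\delta(K,L)$ be the Hausdorff distance between the intersections of $K$ and $L$ with the unit ball. The closed cones form a compact metric space under $\delta$. In this space $K_k\to K$ means that every point of $K$ is the limit of a sequence $w_k\in K_k$, and that all cluster points of sequences $w_k\in K_k$ lie in $K$. Moreover,

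$$|\nu(K,d)-\nu(L,e)|\le\|d\|\,\delta(K,L)+\|d-e\|.\tag{2.2}$$

**Definition.** The family $\mathcal T(x)$ of *limiting tangent cones* at $x\in\Omega$ consists of all limits of $T(x_k)$, where $x_k\in\Omega$ and $x_k\to x$.

Constant sequences are allowed, so $T(x)\in\mathcal T(x)$. This family is an analogue of the Nash fiber, which collects limits of tangent spaces at smooth points; see Dinh, Le Gal, and Pham [7]. A diagonal argument gives

$$x_k\to x,\quad K_k\in\mathcal T(x_k),\quad K_k\to K\quad\Longrightarrow\quad K\in\mathcal T(x).\tag{2.3}$$

**Definition.** A vector $d$ *identifies* a set $M\subset\Omega$ at $x^*$ if, for every sequence in $\Omega$ converging to $x^*$, we have $\nu(T(x_k),d)\to0$ if and only if (1.3) holds. The set $M$ may be empty.

By (2.1) and (2.2), condition (1.2) says that $\nu(T(x_k),d)\to0$ for $d=-\nabla f(x^*)$. Hence $\Omega$ has the identification property at $x^*$ exactly when every $d\in\mathbb R^n$ identifies a set. The following lemma is a version of Proposition 2.4 of Drusvyatskiy and Lewis [8].

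**Lemma 2.1** *A vector $d$ identifies a set at $x^*$ if and only if there is a $\gamma(d)>0$ such that*

$$K\in\mathcal T(x^*),\quad\nu(K,d)<\gamma(d)\quad\Longrightarrow\quad d\in K^\circ.\tag{2.4}$$

**Proof.** Let $\varphi(x)=\nu(T(x),d)$. The numbers $\nu(K,d)$ with $K\in\mathcal T(x^*)$ are the cluster values of $\varphi$ at $x^*$, that is, the limits of $\varphi(x_k)$ along sequences in $\Omega$ converging to $x^*$. If none lies in $(0,\gamma)$, then $d$ identifies $\{x\in\Omega:\varphi(x)<\gamma/2\}$.

Now suppose that $d$ identifies $M$, and that for each $j$ there is a cluster value $\alpha_j\in(0,1/j)$. A sequence $x_k\to x^*$ with $\varphi(x_k)\to\alpha_j$ has only finitely many terms in $M$. We can therefore choose $y_j\in\Omega\setminus M$ with $\|y_j-x^*\|<1/j$ and $\varphi(y_j)<1/j$. The sequence $\{y_j\}$ contradicts the choice of $M$. ■

The proof uses only that $\varphi$ is bounded and nonnegative. We shall apply it to a second function in Section 4.

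Our necessary conditions require a mild assumption on $\Omega$. It is a tangential form of the semismooth\* property of Gfrerer and Outrata [10].

**Definition.** The set $\Omega$ is *semismooth* at $x\in\Omega$ if, for both signs,

$$\operatorname{dist}\big(\pm(y-x),T(y)\big)=o(\|y-x\|)\qquad\text{as }y\to x\text{ in }\Omega.$$

It is semismooth near $x^*$ if this holds at all points of $\Omega$ in a neighborhood of $x^*$.

The next result is known in its dual form; see [10] and Jourani [13].

**Lemma 2.2** *Closed convex sets, finite unions of such sets, and closed semialgebraic sets are semismooth at every point.*

**Proof.** If $\Omega$ is convex, then $x-y\in T(y)$. For the other sign, let $y_k\to x$ and $(y_k-x)/\|y_k-x\|\to w$. Then $w$ is a limit of vectors $\alpha(z-x)$ with $\alpha\ge0$ and $z\in\Omega$. Each such vector is the limit of $\alpha(z-y_k)\in T(y_k)$, and so $\operatorname{dist}(w,T(y_k))\to0$. The claim for unions follows because any $y\in\Omega$ near $x$ lies in a member of the union that contains $x$.

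Let $\Omega$ be semialgebraic. If the property fails at $x$, the curve selection lemma gives $\epsilon>0$ and a semialgebraic curve $y(t)\to x$ in $\Omega\setminus\{x\}$ along which one of the two distances is at least $\epsilon\|y(t)-x\|$. The Puiseux expansion of the curve shows that the directions of $y(t)-x$ and $y'(t)$ have the same limit as $t\downarrow0$. This is a contradiction, since $\pm y'(t)\in T(y(t))$. ■

## 3 Cone Geometry

Condition (2.4) concerns one vector at a time, and $\gamma(d)$ need not be bounded away from zero on the unit sphere, even for a half-space. We show in this section that for semismooth sets these conditions nevertheless force $\mathcal T(x^*)$ to be finite.

We begin with a way to produce new limiting cones. The first step of the proof follows the usual argument for normals to tangent cones [21, Proposition 6.27].

**Lemma 3.1** *Let $\Omega$ be semismooth near $x^*$. If $K\in\mathcal T(x^*)$, $e\in\mathbb R^n$, and $u\in P_K(e)$, then there is an $L\in\mathcal T(x^*)$ with*

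$$\pm u\in L,\qquad e-u\in L^\circ.\tag{3.1}$$

**Proof.** Replacing $e$ by $(e+u)/2$ does not change (3.1), and makes $u$ the only nearest point. We make this replacement in each of the two steps below.

First let $\Omega$ be semismooth at $x$, and let $u\in P_{T(x)}(e)$. We find $L\in\mathcal T(x)$ satisfying (3.1). Choose $t_k\downarrow0$ and $w_k\to u$ with $x+t_kw_k\in\Omega$. Let $y_k$ be a point of $\Omega$ nearest to $x+t_ke$, and set $u_k=(y_k-x)/t_k$. Then

$$\|e-u_k\|\le\|e-w_k\|,\qquad e-u_k\in T(y_k)^\circ.$$

Thus $\{u_k\}$ is bounded and its cluster points belong to $P_{T(x)}(e)$. Hence $u_k\to u$ and $y_k\to x$. Semismoothness gives $\operatorname{dist}(\pm u_k,T(y_k))\to0$. In view of (2.2), any cluster point $L$ of $\{T(y_k)\}$ satisfies (3.1).

Now let $K=\lim T(x_k)$ with $x_k\to x^*$, and choose $v_k\in P_{T(x_k)}(e)$. This sequence is bounded and its cluster points belong to $P_K(e)$, so $v_k\to u$. For large $k$, the first step gives $L_k\in\mathcal T(x_k)$ with $\pm v_k\in L_k$ and $e-v_k\in L_k^\circ$. Any cluster point $L$ of $\{L_k\}$ satisfies (3.1), and lies in $\mathcal T(x^*)$ by (2.3). ■

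**Lemma 3.2** *Let $\Omega$ be semismooth near $x^*$, and let $d$ satisfy* (2.4). *Assume that $K\in\mathcal T(x^*)$ and $u\in P_K(e)$. If some nonnegative multiple $v$ of $e-u$ satisfies $\|v-d\|<\gamma(d)$, then $\langle d,u\rangle=0$.*

**Proof.** Let $L$ be given by Lemma 3.1. Since $v\in L^\circ$, inequality (2.2) yields $\nu(L,d)<\gamma(d)$. Hence $d\in L^\circ$, and the result follows from $\pm u\in L$. ■

A finite set $D$ of unit vectors partitions $\mathbb R^n$ into finitely many *cells*: two points lie in the same cell if $\langle d,\cdot\rangle$ has the same sign ($+$, $0$, or $-$) at both, for every $d\in D$. A cell $\sigma$ is convex and open relative to its linear span, and its closure is a polyhedral cone. Nonzero signs persist under small perturbations. Thus any point close enough to a given $z\in\sigma$ lies either in $\sigma$ or in a cell of higher dimension whose closure contains $\sigma$.

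**Theorem 3.3** *Let $\Omega$ be semismooth near $x^*$. If $\Omega$ has the identification property at $x^*$, then there is a finite set $D$ of unit vectors such that every $K\in\mathcal T(x^*)$ is a union of cells of $D$.*

**Proof.** Lemma 2.1 provides $\gamma(d)$ for every $d$. For each subspace $H\ne\{0\}$, compactness gives a finite set $D(H)$ of unit vectors in $H$ such that every unit vector $v\in H$ satisfies $\|v-d\|<\gamma(d)$ for some $d\in D(H)$.

Let $\mathcal H$ be the smallest family of subspaces that contains $\mathbb R^n$ and, with each nonzero member $H$, contains $H\cap d^\perp$ for all $d\in D(H)$. Each step of this construction lowers the dimension, so $\mathcal H$ is finite. Let $D$ be the union of the sets $D(H)$ over the nonzero $H\in\mathcal H$.

Suppose that some $K\in\mathcal T(x^*)$ is not a union of cells. Among the cells that meet both $K$ and its complement, choose $\sigma$ of largest dimension. A cell of higher dimension whose closure contains $\sigma$ cannot lie in $K$, because $K$ is closed. By the choice of $\sigma$, such a cell is disjoint from $K$. Consequently every point of $\sigma$ has a neighborhood $U$ with $K\cap U\subset\sigma$.

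Since $\sigma$ is convex, there is a point $z\in\sigma\cap K$ that is a limit of points of $\sigma\setminus K$. Choose $e\in\sigma\setminus K$ close to $z$, and let $u\in P_K(e)$. Since $\|u-z\|\le2\|e-z\|$, we can ensure that $u\in\sigma$.

Let $H$ be a member of $\mathcal H$ of least dimension that contains $\sigma$. The unit vector $v=(e-u)/\|e-u\|$ belongs to $H$, so $\|v-d\|<\gamma(d)$ for some $d\in D(H)$. Lemma 3.2 gives $\langle d,u\rangle=0$. The sign of $\langle d,\cdot\rangle$ is constant on $\sigma$, and therefore $\sigma\subset H\cap d^\perp$. This contradicts the choice of $H$. ■

Semismoothness cannot be omitted from Theorem 3.3.

**Example.** Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$, and let $\{w_j\}$ be dense in the unit circle. Set $p_j=2^{-j}e_1$ and $W_j=\{\pm e_1,\pm e_2,w_j\}$ for $j\ge1$. Let $\Omega$ consist of the origin, the points $p_j$, and the points $p_j+2^{-i}w$ with $w\in W_j$ and $i\ge j+2$. Then $T(p_j)$ is the union of the rays through $W_j$, so $\mathcal T(0)$ is infinite. On the other hand, $\nu(T(p_j),d)\ge\|d\|/\sqrt2$, and $T(x)=\{0\}$ at all other nonzero points of $\Omega$. Hence (2.4) holds at the origin for every $d$.

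## 4 Exact Identification

We now turn to the main theorem. Let $E(d)=\arg\max\{\langle d,x\rangle:x\in\Omega\}$. The result to be extended is Theorem 4.2 of Burke and Moré [4].

**Theorem 4.1** *Let $\Omega$ be polyhedral, and let $\{x_k\}\subset\Omega$ converge to a stationary point $x^*$ of* (1.1). *Then* (1.2) *holds if and only if $x_k\in E[-\nabla f(x^*)]$ for all large $k$.*

Two different things can go wrong on a nonpolyhedral set. The second was observed by Drusvyatskiy and Lewis [8].

**Example.** If $\Omega$ is the unit disk and $x^*=d=(1,0)$, then $E(d)=\{x^*\}$, but $d$ identifies the unit circle. Here the exposed face has to be replaced by another set.

Now let $\Omega=\{\xi\in\mathbb R^3:\xi_3\ge(\xi_1^2+\xi_2^2)^{1/2}\}$, $x^*=0$, and $d=(1,0,-1)$. At $x=t(\cos\theta,\sin\theta,1)$ with $t>0$, the number $\nu(T(x),d)$ is the distance from $d$ to the ray through $(\cos\theta,\sin\theta,-1)$. It is independent of $t$, is positive for small $\theta\neq0$, and tends to zero with $\theta$. By Lemma 2.1, no set can replace the exposed face.

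Suppose that $\mathcal T(x^*)$ is finite, and let $K(x)$ be a member of $\mathcal T(x^*)$ nearest to $T(x)$. Compactness of the space of cones implies that

$$\delta(T(x),K(x))\to0\qquad\text{as }x\to x^*\text{ in }\Omega.\tag{4.1}$$

In particular, $K(x)$ is unique for $x$ near $x^*$. We define

$$M(d)=\{x\in\Omega:d\in K(x)^\circ\}.$$

**Theorem 4.2** *Let $\Omega$ be closed and $x^*\in\Omega$. If $\mathcal T(x^*)$ is finite, then for every continuously differentiable $f$ and every sequence $\{x_k\}\subset\Omega$ converging to $x^*$,*

$$\lim_{k\to\infty}P_{T(x_k)}[-\nabla f(x_k)]=0$$

*if and only if there is a $k_0$ such that*

$$x_k\in M[-\nabla f(x^*)],\qquad k\ge k_0.$$

*Conversely, if $\Omega$ is semismooth near $x^*$ and has the identification property at $x^*$, then $\mathcal T(x^*)$ is finite, and each of its members is a finite union of polyhedral cones.*

**Proof.** Let $d=-\nabla f(x^*)$. By (2.1), (2.2), and (4.1), the norm of the projected gradient differs from $\nu(K(x_k),d)$ by a quantity that tends to zero. The latter sequence takes finitely many values. It therefore tends to zero if and only if it is eventually zero, that is, if and only if $x_k\in M(d)$ for large $k$.

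The converse follows from Theorem 3.3. There are finitely many unions of cells, and a closed union of cells is the union of their closures. ■

Theorem 4.1 is a special case. If $\Omega$ is polyhedral and $x\in\Omega$ is near $x^*$, then the tangent cone at $x^*+t(x-x^*)$ is the same for all $t\in(0,1]$. Hence $K(x)=T(x)$, and $d\in T(x)^\circ$ means that $x\in E(d)$.

We next relate Theorem 4.2 to the work of Drusvyatskiy and Lewis. They use the limiting normal cone $N(x)$, which consists of the limits of vectors $v_k\in T(x_k)^\circ$ with $x_k\to x$ in $\Omega$. By [8, Proposition 2.4], a set $M\subset\Omega$ is locally minimal identifiable at $x^*$ for $d\in N(x^*)$ exactly when (1.3) is equivalent to $\operatorname{dist}(d,N(x_k))\to0$ for sequences in $\Omega$ converging to $x^*$. For convex sets this distance equals $\nu(T(x_k),d)$. In general the two quantities differ, but the criterion for existence is the same.

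**Theorem 4.3** *Let $\Omega$ be semismooth near $x^*$. There is a locally minimal identifiable set at $x^*$ for every $d\in N(x^*)$ if and only if $\mathcal T(x^*)$ is finite.*

**Proof.** Fix $d$, and set $\varphi(x)=\nu(T(x),d)$ and $\mu(x)=\operatorname{dist}(d,N(x))$. For $x\in\Omega$ near $x^*$ we claim that

$$\mu(x)=\min\{\nu(K,d):K\in\mathcal T(x)\}.\tag{4.2}$$

Each $v\in N(x)$ lies in $K^\circ$ for some $K\in\mathcal T(x)$, and then $\nu(K,d)\le\|d-v\|$. Thus the minimum is at most $\mu(x)$. On the other hand, the first step in the proof of Lemma 3.1 shows that $d-u\in N(x)$ for $u\in P_{T(x)}(d)$. Hence $\mu\le\varphi$ near $x^*$. Since $N$ has a closed graph, $\mu$ is lower semicontinuous, and (4.2) follows.

By (4.2) and (2.3), every cluster value of $\mu$ at $x^*$ is a cluster value of $\varphi$. For the reverse inclusion, take $x$ near $x^*$ with $\varphi(x)>0$, and let $u\in P_{T(x)}(d)$. The same step of Lemma 3.1 gives $t_k\downarrow0$ and $y_k\in\Omega$ such that

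$$(y_k-x)/t_k\to u,\qquad\limsup_k\mu(y_k)\le\|u\|.$$

Use (4.2) to choose $z_k\in\Omega$ with $\|z_k-y_k\|\le t_k^2$ and $\varphi(z_k)\le\mu(y_k)+t_k$. Semismoothness at $x$ gives $\operatorname{dist}(u,T(z_k))\to0$, and so

$$\liminf_k\varphi(z_k)\ge\langle d,u\rangle/\|u\|=\|u\|.$$

Therefore $\mu(y_k)\to\varphi(x)$. A diagonal argument now shows that every positive cluster value of $\varphi$ at $x^*$ is a cluster value of $\mu$.

The proof of Lemma 2.1 applies to both functions. Hence $d\in N(x^*)$ has a locally minimal identifiable set if and only if $d$ identifies a set. If $d\notin N(x^*)$, then (4.2) shows that $d$ identifies the empty set. Theorem 4.2 completes the proof. ■

When $\mathcal T(x^*)$ is infinite, identification may still hold for an open set of gradients. The nondegenerate case treated by Hare and Lewis [11] is of this kind, since a vector close to a point of $\operatorname{ri}N(x^*)$ lies either in $\operatorname{ri}N(x^*)$ or outside $N(x^*)$. The following localization of Theorem 4.2 covers this situation. Its proof adapts the classical fact that a compact convex set that is locally a cone at each of its points is a polytope (see Klee [14]).

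**Theorem 4.4** *Let $\Omega$ be semismooth near $x^*$, and let $V\subset\mathbb R^n$ be open. Every $d\in V$ identifies a set at $x^*$ if and only if the family $\{K^\circ\cap B:K\in\mathcal T(x^*)\}$ is finite for every compact $B\subset V$.*

**Proof.** Assume that these families are finite, and let $B\subset V$ be a closed ball with center $d$ and radius $r>0$. Suppose that $K\in\mathcal T(x^*)$ and $0<\nu(K,d)\le r$. For $u\in P_K(d)$, Lemma 3.1 gives $L\in\mathcal T(x^*)$ with $d-u\in L^\circ\subset u^\perp$. By (2.1),

$$\nu(K,d)=\|u\|=\operatorname{dist}(d,L^\circ\cap B).$$

The right side has finitely many possible values, so (2.4) holds.

For the converse it suffices to treat a closed cube $B\subset V$. For $d\in B$ choose $0<r(d)\le\gamma(d)/3$ so small that $2e-d\in B$ whenever $e\in B$ and $\|e-d\|<r(d)$. Let $K\in\mathcal T(x^*)$, and suppose that such a point $e$ lies in $K^\circ$. Then $d\in K^\circ$ by (2.2) and (2.4).

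We claim that $2e-d\in K^\circ$ as well. If $u\in P_K(2e-d)$, then $\|u\|\le\|e-d\|$, and thus $\|(2e-d-u)-d\|<\gamma(d)$. Lemma 3.2 gives $\langle d,u\rangle=0$. Hence $\|u\|^2=2\langle e,u\rangle\le0$, which proves the claim.

It follows that $e$ is not an extreme point of $K^\circ\cap B$ unless $e=d$. Cover $B$ by finitely many of the open balls with center $d$ and radius $r(d)$. Each set $K^\circ\cap B$ is then the convex hull of some of the centers. ■

## 5 Active Constraints

The set $M(d)$ is defined without reference to constraints. In this section we compute it when constraints are given. Recall that $G$ is *strictly differentiable* at $x^*$ if

$$G(y)-G(z)-G'(x^*)(y-z)=o(\|y-z\|)\qquad\text{as }y,z\to x^*.$$

**Definition.** A *disjunctive representation* of $\Omega$ at $x^*$ consists of a neighborhood $U$ of $x^*$, a map $G:U\to\mathbb R^m$ that is strictly differentiable at $x^*$, and a finite union $Q$ of polyhedra, such that $G(\Omega\cap U)\subset Q$ and, for some $\kappa>0$,

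$$\operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(G(x),Q),\qquad x\in U.\tag{5.1}$$

These conditions imply that $\Omega\cap U=G^{-1}(Q)$. The error bound (5.1) is also known as metric subregularity. It holds for linear inequalities by the theorem of Hoffman [12], and it is weaker than the Mangasarian–Fromovitz condition. Nonconvex sets $Q$ arise, for example, from complementarity and cardinality constraints. We write $T_Q$ for the tangent cone to $Q$.

**Theorem 5.1** *If $\Omega$ has a disjunctive representation at $x^*$, then $\mathcal T(x^*)$ is finite, and for all $x\in\Omega$ near $x^*$,*

$$K(x)=\{w:G'(x^*)w\in T_Q(G(x))\}.\tag{5.2}$$

**Proof.** Let $A=G'(x^*)$. Consider $x_k\to x^*$ in $\Omega$ such that $T(x_k)\to K$ and $T_Q(G(x_k))$ is a fixed cone $C$. We show that $K=\{w:Aw\in C\}$. By strict differentiability, for large $k$ the map $G-A$ is Lipschitz near $x_k$ with a constant $\epsilon_k$, where $\epsilon_k\to0$.

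Let $w\in T(x_k)$, and choose $t_j\downarrow0$ and $w_j\to w$ with $x_k+t_jw_j\in\Omega$. For large $j$, the quotient $[G(x_k+t_jw_j)-G(x_k)]/t_j$ is within $\epsilon_k\|w_j\|$ of $Aw_j$. The cluster points of these quotients lie in $C$, so $\operatorname{dist}(Aw,C)\le\epsilon_k\|w\|$. Letting $k\to\infty$, we obtain $AK\subset C$.

Conversely, let $Aw\in C$. Since $Q$ is a finite union of polyhedra, $G(x_k)+tAw\in Q$ for small $t>0$. For small $t$, the bound (5.1) then gives

$$\operatorname{dist}(x_k+tw,\Omega)\le\kappa\epsilon_kt\|w\|.$$

Hence $\operatorname{dist}(w,T(x_k))\le\kappa\epsilon_k\|w\|$, and $w\in K$.

The set $Q$ has finitely many tangent cones, so every sequence in $\Omega$ converging to $x^*$ has a subsequence of the kind just considered. Thus $\mathcal T(x^*)$ is finite. Along such a subsequence $K(x_k)=K$ for large $k$, so (5.2) cannot fail along a sequence converging to $x^*$. ■

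For inequality constraints the conclusion can be stated in terms of multipliers. Let $\mathcal A(x)=\{j:c_j(x)=0\}$.

**Theorem 5.2** *Suppose that $\Omega$ agrees near $x^*$ with $\{x:c_j(x)\ge0,\ 1\le j\le m\}$, where each $c_j$ is strictly differentiable at $x^*$, and that*

$$\operatorname{dist}(x,\Omega)\le\kappa\max\{0,-c_1(x),\ldots,-c_m(x)\}$$

*near $x^*$. A sequence $\{x_k\}\subset\Omega$ converging to $x^*$ satisfies* (1.2) *if and only if, for every large $k$, there are $\lambda_j^k\ge0$ with*

$$\nabla f(x^*)=\sum_{j\in\mathcal A(x_k)}\lambda_j^k\nabla c_j(x^*).$$

**Proof.** By Theorem 5.1, for large $k$ the cone $K(x_k)$ is defined by $\langle\nabla c_j(x^*),w\rangle\ge0$ for $j\in\mathcal A(x_k)$. Apply Theorem 4.2 and the Farkas lemma. ■

Thus the active set must eventually support a Lagrange multiplier at $x^*$, although the multiplier may depend on $k$. For continuously differentiable constraints under the Mangasarian–Fromovitz condition, Theorem 5.2 follows from the chain rule in [8]. Index sets that support a multiplier are also studied by Lewis and Wright [17].

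## 6 Recovering the Constraints

We now prove that, among convex or semialgebraic sets, Section 5 accounts for every set with the identification property. Since no constraint functions are given, we have to construct them. In this section we translate $x^*$ to the origin, and $U$ is the closed unit ball.

The first lemma converts a first-order error term into a pseudometric.

**Lemma 6.1** *Let $\beta\ge0$ be defined on a subset of $U\times U$. Assume that $\beta(y,z)$ is bounded by a multiple of $\|y-z\|$, and is $o(\|y-z\|)$ as $y,z\to0$. Then there is a pseudometric $\omega\ge\beta$ on $\mathbb R^n$ with the same two properties, such that*

$$\omega(x,x')\le4\,\frac{\|x-x'\|}{\|y-z\|}\,\omega(y,z)\tag{6.1}$$

*whenever $y\ne z$ and $x,x'$ lie on the segment $[y,z]$.*

**Proof.** Let $\epsilon(s)$ be the least nonnegative number with $\beta(y,z)\le\epsilon(s)\|y-z\|$ for all pairs in the domain of $\beta$ with $\|y\|,\|z\|\le s$. Define

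$$\eta(r)=\sup_{s>0}\epsilon(s)\min\{1,r/s\}.$$

Then $\eta\ge\epsilon$, $\eta$ is bounded and nondecreasing, and $\eta(r)/r$ is nonincreasing. Splitting the supremum at $s=\sqrt r$ shows that $\eta(r)\to0$ as $r\to0$. Set

$$\omega(y,z)=2\,\big\|\eta(\|y\|)y-\eta(\|z\|)z\big\|.$$

All the claims follow from the estimate

$$\eta(r)\|y-z\|\le\omega(y,z)\le4\eta(r)\|y-z\|,\qquad r=\max\{\|y\|,\|z\|\}.$$

To prove it we may assume that $\|y\|=r$ and $\eta(r)>0$. Then $\theta=\eta(\|z\|)/\eta(r)$ lies in $[\|z\|/r,1]$, and $\omega(y,z)=2\eta(r)\|y-\theta z\|$. The vectors $y-z$ and $y-\theta z$ are at distance $(1-\theta)\|z\|$, and

$$(1-\theta)\|z\|\le r-\theta\|z\|\le\|y-\theta z\|,\qquad(1-\theta)\|z\|\le r-\|z\|\le\|y-z\|.$$

Hence each of the two vectors has norm at most twice that of the other. ■

A function $g$ that satisfies

$$|g(y)-g(z)-\langle v,y-z\rangle|\le\omega(y,z),\qquad y,z\in\mathbb R^n,\tag{6.2}$$

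for some vector $v$ is Lipschitz, and is strictly differentiable at the origin. We obtain such functions from the formula of McShane [18]. If $S\subset U$ is nonempty and $q$ is bounded on $S$, the triangle inequality shows that

$$g(y)=\inf_{z\in S}\{q(z)+\langle v,y-z\rangle+\omega(y,z)\}\tag{6.3}$$

satisfies (6.2).

**Theorem 6.2** *If a closed convex set $\Omega$ has the identification property at $x^*$, then there are functions $c_1,\ldots,c_m$ that satisfy the assumptions of Theorem 5.2.*

**Proof.** The members of $\mathcal T(0)$ are convex. By Theorem 4.2 they are finite in number and polyhedral. Write each of them as

$$K=\{w:\langle a,w\rangle\le0,\ a\in D_K\},$$

with $D_K$ a finite set of unit vectors. Hoffman's bound gives an $\alpha>0$ such that, for each $K$ and each $w\notin K$, some $a\in D_K$ satisfies $\langle a,w\rangle\ge\alpha\operatorname{dist}(w,K)$.

By (4.1), Lemma 6.1 applies to $\beta(p,z)=\delta(T(p),K(p))\|z-p\|$ for $p,z\in\Omega\cap U$. Since $z-p\in T(p)$, inequality (2.2) gives

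$$\langle a,z-p\rangle\le\nu(T(p),a)\|z-p\|\le\omega(p,z),\qquad a\in D_{K(p)}.\tag{6.4}$$

For each $a$ in the union of the sets $D_K$, define

$$g_a(y)=\inf_{z\in\Omega\cap U}\{\langle a,y-z\rangle+\omega(y,z)\}.$$

These functions are strictly differentiable at the origin and nonpositive on $\Omega\cap U$.

Let $y\notin\Omega$ be near the origin, let $p$ be its projection onto $\Omega$, and let $b=(y-p)/\|y-p\|$. Then $\|p\|\le\|y\|$ and $b\in T(p)^\circ$, so $\nu(K(p),b)\le\delta(T(p),K(p))$. By (2.1) and (4.1), we have $\operatorname{dist}(b,K(p))\ge1/2$ when $y$ is small. Choose $a\in D_{K(p)}$ with $\langle a,b\rangle\ge\alpha/2$. For every $z\in\Omega\cap U$, inequality (6.4) yields

$$\langle a,y-z\rangle+\omega(y,z)\ge\langle a,y-p\rangle-\omega(p,z)+\omega(y,z)\ge\tfrac12\alpha\|y-p\|-\omega(y,p).$$

Hence $g_a(y)\ge\frac14\alpha\operatorname{dist}(y,\Omega)$ when $y$ is small. The functions $-g_a$ have the required properties. ■

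A nonconvex set requires a different construction. We first show that its distance function, measured with a polyhedral gauge in general position, is a continuous selection of finitely many strictly differentiable functions.

We use the following theorem of Kurdyka [15]: a bounded semialgebraic set can be partitioned into finitely many sets $S$ such that any $y,z\in S$ are joined by an arc in $S$ whose length is at most a fixed multiple of $\|y-z\|$.

**Lemma 6.3** *Let $\Omega$ be a closed semialgebraic set with the identification property at the origin. There are a continuous function $\rho$, a pseudometric $\omega$ as in Lemma 6.1, and functions $g_1,\ldots,g_m$ satisfying* (6.2) *with vectors $v_1,\ldots,v_m$, such that $\rho$ is bounded above and below by positive multiples of $\operatorname{dist}(\cdot,\Omega)$ and*

$$\rho(y)\in\{g_1(y),\ldots,g_m(y)\},\qquad y\in U.$$

**Proof.** Let $D$ be given by Theorem 3.3. Choose the vertices $a_0,\ldots,a_n$ of a simplex with the origin in its interior so that

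$$\operatorname{aff}\{a_i:i\in I\}\cap H^\perp\ \text{ has at most one point}\tag{6.5}$$

whenever $I\subset\{0,\ldots,n\}$ is nonempty and $H$ is the span of a cell with $\dim H\ge|I|-1$. This is possible. For fixed $i_0\in I$, condition (6.5) holds if the projections onto $H$ of the $|I|-1$ differences $a_i-a_{i_0}$ are linearly independent. Thus we only have to avoid the zeros of finitely many nonzero polynomials in $(a_0,\ldots,a_n)$.

Define

$$\psi(w)=\max_i\langle a_i,w\rangle,\qquad\rho(y)=\min_{z\in\Omega}\psi(y-z).$$

The function $\psi$ is bounded above and below by positive multiples of the norm. Hence $\rho$ satisfies the stated bounds, and it is Lipschitz and semialgebraic. Let $p(y)$ be a semialgebraic choice of a minimizer, and let

$$I(y)=\{i:\langle a_i,y-p(y)\rangle=\rho(y)\}.$$

There is an open dense semialgebraic set $W\subset\mathbb R^n$ on which $\rho$ and $p$ are continuously differentiable and $I$ is locally constant. For $y\in W$, let $R(y)$ be the range of $p'(y)$. We claim that

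$$\nabla\rho(y)\in T(p(y))^\circ\cap\operatorname{conv}\{a_i:i\in I(y)\},\qquad R(y)\subset T(p(y)),\qquad\dim R(y)\ge|I(y)|-1.\tag{6.6}$$

For $z\in\Omega$ we have $\rho(y+z-p(y))\le\rho(y)$, and this gives $\nabla\rho(y)\in T(p(y))^\circ$. For small $w$,

$$\rho(y+w)\le\psi(y+w-p(y))=\rho(y)+\max_{i\in I(y)}\langle a_i,w\rangle,$$

so $\nabla\rho(y)$ lies in the convex hull in (6.6). The inclusion for $R(y)$ holds because $p$ takes values in $\Omega$. Finally, for $i,j\in I(y)$ the function $\langle a_i-a_j,\,\cdot-p(\cdot)\rangle$ vanishes near $y$. Differentiation gives $p'(y)^T(a_i-a_j)=a_i-a_j$, so $p'(y)$ has rank at least $|I(y)|-1$.

Next we show that $\nabla\rho(y)$ has finitely many limits as $y\to0$ in $W$. Let $y_k\to0$ and $\nabla\rho(y_k)\to v$. Then $p(y_k)\to0$. After passing to a subsequence, $I(y_k)=I$ is constant, $T(p(y_k))\to K\in\mathcal T(0)$, and $R(y_k)$ converges to a subspace $R$. By (6.6),

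$$v\in K^\circ\cap\operatorname{conv}\{a_i:i\in I\},\qquad R\subset K,\qquad\dim R\ge|I|-1.$$

A real vector space is not a finite union of proper subspaces. Hence some cell $\sigma$ meets $R$ and has a span $H$ that contains $R$. Theorem 3.3 implies that $\sigma\subset K$. The function $\langle v,\cdot\rangle$ is nonpositive on $K$, so it vanishes on $R$, and thus attains its maximum over $\sigma$. Since $\sigma$ is open in $H$, we obtain $v\in H^\perp$. By (6.5), the vector $v$ is determined by the pair $(I,H)$, and there are finitely many such pairs.

Partition $W\cap U$ according to which of these limits is nearest to $\nabla\rho(y)$, breaking ties in a fixed order. Apply Kurdyka's theorem to each part. We obtain sets $S_1,\ldots,S_m$ and vectors $v_1,\ldots,v_m$ such that the bounded function $\nabla\rho(y)-v_j$ tends to zero as $y\to0$ in $S_j$. Integration along the arcs in $S_j$ shows that

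$$\beta(y,z)=|\rho(y)-\rho(z)-\langle v_j,y-z\rangle|,\qquad y,z\in S_j,\quad1\le j\le m,$$

satisfies the assumptions of Lemma 6.1. Define $g_j$ by (6.3) with $S=S_j$, $q=\rho$, and $v=v_j$. Since $\omega\ge\beta$, we have $g_j=\rho$ on $S_j$, and by continuity on its closure. These closures cover $U$. ■

It remains to turn this selection into a disjunction. We sort points by the order of the values $g_j$ and follow the selection along segments, as is done for max-min representations of piecewise linear functions (Ovchinnikov [19]). Additional constraints with zero derivative at the origin absorb the nonlinear terms.

**Theorem 6.4** *If a closed semialgebraic set $\Omega$ has the identification property at $x^*$, then $\Omega$ has a disjunctive representation at $x^*$.*

**Proof.** Take the functions of Lemma 6.3, and add $g_0=0$ with $v_0=0$. The *pattern* of a point $z\in\Omega\cap U$ is the set $\Pi=\{(l,j):g_l(z)\le g_j(z)\}$. For each of the finitely many patterns that occur, let $Z_\Pi$ be the set of points of $\Omega\cap U$ with that pattern, and define

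$$h_\Pi(y)=\inf_{z\in Z_\Pi}\omega(y,z),\qquad r_\Pi(y)=\max\Big\{h_\Pi(y),\ \max_{(l,j)\in\Pi}[g_l(y)-g_j(y)]\Big\}.$$

The function $h_\Pi$ has the form (6.3). We claim that

$$\rho(y)\le16m\,r_\Pi(y),\qquad y\in U.\tag{6.7}$$

Fix $y\in U$ and $z\in Z_\Pi$. Suppose that $g_l$ and $g_j$ agree at a point $x=z+t(y-z)$ with $t\in[0,1]$, and set $\phi=g_l-g_j$ and $b=v_l-v_j$. If $\phi(z)\le0$, then $(l,j)\in\Pi$ and $\phi(y)\le r_\Pi(y)$. If $\phi(z)>0$, then $y\ne z$ and $t>0$, and (6.1) and (6.2) give

$$t\langle b,y-z\rangle\le\phi(x)-\phi(z)+2\omega(x,z)\le8t\,\omega(y,z).$$

A second application of the same inequalities gives

$$\phi(y)\le(1-t)\langle b,y-z\rangle+2\omega(y,x)\le16\,\omega(y,z).$$

In both cases,

$$g_l(y)-g_j(y)\le\max\{r_\Pi(y),16\,\omega(y,z)\}.\tag{6.8}$$

The closed sets $X_j=\{x\in[z,y]:\rho(x)=g_j(x)\}$ cover the connected set $[z,y]$, and $z\in X_0$. Hence there are distinct indices $0=j_0,\ldots,j_s$, with $s\le m$, such that consecutive sets $X_{j_i}$ meet and $y\in X_{j_s}$. Adding (6.8) along this chain yields

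$$\rho(y)\le m\max\{r_\Pi(y),16\,\omega(y,z)\}.$$

Taking the infimum over $z\in Z_\Pi$ proves (6.7).

Let $G$ be the map whose components are all the functions $g_j$ and $h_\Pi$. Denote the corresponding coordinates by $\xi_j$ and $\zeta_\Pi$, and let $Q$ be the union of the polyhedral cones

$$Q_\Pi=\{(\xi,\zeta):\zeta_\Pi\le0,\ \ \xi_l\le\xi_j\text{ for }(l,j)\in\Pi\}.$$

Then $G$ is strictly differentiable at the origin, and $G(Z_\Pi)\subset Q_\Pi$. Moreover, $r_\Pi(y)\le2\operatorname{dist}(G(y),Q_\Pi)$. Since (6.7) holds for every pattern, $\rho(y)\le32m\operatorname{dist}(G(y),Q)$. This gives (5.1). ■

Lemma 2.2 and Theorems 4.2, 5.1, 6.2, and 6.4 combine to give the classification stated in the introduction.

**Theorem 6.5** *Let $\Omega$ be a closed set that is convex or semialgebraic, and let $x^*\in\Omega$. The following statements are equivalent.*

1. *$\Omega$ has the identification property at $x^*$.*
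2. *The family $\mathcal T(x^*)$ is finite.*
3. *$\Omega$ has a disjunctive representation at $x^*$.*

*If $\Omega$ is convex, the set $Q$ in the representation can be taken to be an orthant.*

The theorem concerns the single point $x^*$. It does not assert that $G$ is differentiable at other points.

## 7 Convex Functions and Exceptional Points

We close with two results that help to locate the points where identification holds. One case is immediate from Theorem 4.2: a closed convex cone has the identification property at the origin if and only if it is polyhedral.

A closed convex set with nonempty interior agrees near each boundary point, in suitable coordinates, with the epigraph of a finite convex function $g$. For such a set it is enough to examine the smooth boundary points. Let $\partial_Bg(y)$ be the set of limits of $\nabla g(y_k)$, where $y_k\to y$ and $g$ is differentiable at $y_k$.

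**Theorem 7.1** *Let $g:\mathbb R^m\to\mathbb R$ be convex. The epigraph of $g$ has the identification property at $x^*=(y^*,g(y^*))$ if and only if $\partial_Bg(y^*)$ is finite.*

**Proof.** For each $v\in\partial_Bg(y^*)$, the epigraph of $\langle v,\cdot\rangle$ belongs to $\mathcal T(x^*)$. Hence the condition is necessary, by Theorem 4.2.

For the converse, recall that $\partial g(y)=\operatorname{conv}\partial_Bg(y)$ (Rockafellar [20, Theorem 25.6]). Thus the tangent cone at $(y,g(y))$ is the epigraph of $\max\{\langle v,\cdot\rangle:v\in\partial_Bg(y)\}$. The mapping $\partial_Bg$ is locally bounded and has a closed graph. If $y_k\to y^*$, then along a subsequence $\partial_Bg(y_k)$ converges in the Hausdorff metric to a nonempty set $S\subset\partial_Bg(y^*)$, and the tangent cones converge to the epigraph of $\max_{v\in S}\langle v,\cdot\rangle$. There are finitely many choices of $S$, and at interior points the tangent cone is the whole space. Hence $\mathcal T(x^*)$ is finite. ■

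The normals to the epigraph at $x^*$ are the nonnegative multiples of $(v,-1)$ with $v\in\partial g(y^*)$. Locally minimal identifiable sets of $g$ for $v$ correspond to those of its epigraph for $(v,-1)$ [8, Proposition 3.16]. Therefore $g$ has a locally minimal identifiable set at $y^*$ for every subgradient if and only if $\partial_Bg(y^*)$ is finite.

This explains the counterexample $g(\xi)=(\xi_1^2+\xi_2^4)^{1/2}$ discussed by Lewis and Tian [16]. The tangent cone to its epigraph at the origin is polyhedral, but $\partial_Bg(0)=[-1,1]\times\{0\}$. In particular, polyhedrality of $T(x^*)$ cannot replace finiteness of $\mathcal T(x^*)$.

Our last result requires no convexity and no constraint qualification.

**Theorem 7.2** *Let $\Omega\subset\mathbb R^n$ be closed and semialgebraic. The set $Z$ of points of $\Omega$ where the identification property fails is semialgebraic. If $Z$ is nonempty, then*

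$$\dim Z\le\dim(\operatorname{bd}\Omega)-2\le n-3.$$

**Proof.** The function $(x,d)\mapsto\nu(T(x),d)$ is semialgebraic. By Lemma 2.1, a point $z$ lies in $Z$ exactly when, for some $d$, the function $\nu(T(\cdot),d)$ has arbitrarily small positive cluster values at $z$. Quantifier elimination shows that $Z$ is semialgebraic, and we can choose such a vector $d(z)$ semialgebraically.

There is a compact semialgebraic set $Z'\subset Z$ of the same dimension on which $d(\cdot)$ is continuous. By the semialgebraic Tietze theorem, its restriction to $Z'$ extends to a continuous semialgebraic map $\hat d$ on $\mathbb R^n$. Define

$$\Gamma=\{(x,\nu(T(x),\hat d(x))):x\in\operatorname{bd}\Omega\}.$$

Let $z\in Z'$. By (2.2), the functions $\nu(T(x),\hat d(x))$ and $\nu(T(x),d(z))$ have the same cluster values at $z$, and there are infinitely many of these. Interior points of $\Omega$ contribute only the value $\|d(z)\|$. Hence the fiber of the semialgebraic set $\overline\Gamma\setminus\Gamma$ over each $z\in Z'$ is infinite, and so has dimension one.

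For a nonempty semialgebraic set $\Gamma$, the dimension of $\overline\Gamma\setminus\Gamma$ is less than that of $\Gamma$ [1, Proposition 2.8.13]. Thus

$$\dim Z+1\le\dim(\overline\Gamma\setminus\Gamma)\le\dim\Gamma-1=\dim(\operatorname{bd}\Omega)-1.$$

Finally, $\operatorname{bd}\Omega$ has empty interior, so its dimension is at most $n-1$. ■

The bound is attained by the product of the circular cone of Section 4 with $\mathbb R^{n-3}$. Theorem 7.2 shows that the identification result of Theorem 4.2 holds at every point of a closed semialgebraic set in the plane, and at all but finitely many points of a closed semialgebraic set in $\mathbb R^3$.
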